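# Limits on Near-Optimal Assignment of Different-Sized Inputs in MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** An all-to-all mapping schema sends inputs of different sizes to reducers of capacity $q$ so that every two inputs share a reducer. Afrati, Dolev, Korach, Sharma, and Ullman proved that finding an optimal schema is NP-hard, and used bin packing to approximate one within a constant factor. We study how close to the optimum a polynomial-time algorithm can get when all sizes are at most $q/2$. Let OPT be either the minimum number of reducers or the minimum communication cost in units of $q$. Unless P = NP, no such algorithm has additive error $O(\mathrm{OPT}^{1-\varepsilon})$ for any fixed $\varepsilon>0$, even with sizes written in unary. Bin packing, in contrast, admits a logarithmic additive error. Under the Exponential Time Hypothesis (ETH), even the error $O(\mathrm{OPT}/\log^{37}\mathrm{OPT})$ is impossible. This is tight up to the exponent of the logarithm: we give a polynomial-time algorithm with error $O(\mathrm{OPT}/\log^{1/6}\mathrm{OPT})$. For the number of reducers, the lower bounds also hold when all sizes are at most $q/k$, for any fixed $k$.

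**Keywords:** MapReduce algorithms, mapping schema, reducer capacity, communication cost, hardness of approximation.

## 1. Introduction

A MapReduce job copies its inputs to reducers, and each reducer computes outputs from the inputs it receives. If an output depends on two inputs, some reducer has to hold both. Jobs that compare every two inputs, such as similarity joins, therefore replicate their data many times.

**Communication Cost and Reducer Capacity.** In the model of Afrati et al. [1], input $i$ has size $w_i$, and a reducer holds inputs of total size at most $q$. The communication cost is the total size of all copies sent. For sizes at most $q/2$, they approximate the communication cost within a factor 4 and the number of reducers within a factor 8. Their method packs the inputs into bins and then arranges the bins by a design for equal-sized inputs.

Each of these two steps, taken alone, can be done with a very small error. Bin packing can be solved within an additive $O(\log \mathrm{OPT})$ [6]. For unit sizes and fixed $q$, block designs exist that come within $O(\sqrt{\mathrm{OPT}})$ of the counting bound [12]. One might therefore hope to improve the algorithms of [1] to a similarly small error. We show that this is impossible unless P = NP.

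**Motivating Example.** Two inputs of sizes $0.48q$ and $0.45q$ must meet. Their reducer has $0.07q$ of spare space, in which small inputs can meet one another. A list with many large inputs creates many such spaces, whose capacities we can prescribe. Our lower bounds come from the difficulty of using these spaces well.

**Problem Statement.** In the *all-to-all (A2A) mapping schema problem*, we are given the sizes and $q$, and we must make every pair of inputs meet at minimum cost. We ask for the smallest additive error, as a function of OPT, that is achievable in polynomial time.

**Outline of Paper and Our Contribution.**

- Section 2 defines the two costs and recalls the basic bounds.
- Section 3 encodes Clique into a list of reducers of different capacities.
- Section 4 simulates these reducers by identical ones and proves the lower bounds (Theorems 1 and 2). These are the main results.
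- Section 5 gives an algorithm showing that the ETH lower bound has the right form (Theorem 3).

| Additive error in polynomial time | Sizes | Cost | Status | Theorem |
|---|---|---|---|---|
| $O(\mathrm{OPT}^{1-\varepsilon})$ | $\le q/2$ | either | impossible unless P = NP | 1(a) |
| $O(\mathrm{OPT}/\log^{37}\mathrm{OPT})$ | $\le q/2$ | either | impossible under ETH | 1(b) |
| each of the above | $\le q/k$, $k$ fixed | reducers | impossible, same assumptions | 2 |
| $O(\mathrm{OPT}/\log^{1/6}\mathrm{OPT})$ | $\le q/2$ | either | achieved | 3 |

*Table I. Bounds for the A2A mapping schema problem.*

**Related Work.** The hardness proof of [1] reduces from Partition. It needs sizes written in binary and separates $z$ reducers from $z+1$. Bermond et al. [2] study the problem on general graphs as *bin packing with colocations*. They improve the factor 8 to $3+\sqrt5$ for complete graphs, and prove strong NP-hardness for paths and trees. Hall, Horsley, and Stinson [5] bound the capacity needed when the data can be divided freely. We know of no earlier result for A2A that excludes an additive error growing polynomially with OPT.

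For bin packing, the additive error $O(\log^2\mathrm{OPT})$ is due to Karmarkar and Karp [9], and $O(\log\mathrm{OPT})$ to Hoberg and Rothvoss [6]. A recent preprint [10] shows that every constant additive error is NP-hard.

Our reduction is related in spirit to the hardness of realizing prescribed pairwise frequencies, that is, of membership in correlation polyhedra [11, 3]. There the frequencies carry the hard instance. In A2A every pair has the same demand, so the sizes must carry it. We encode a graph by integers with distinct sums, a standard device (see, e.g., [8]). Our algorithm combines the linear grouping of Fernandez de la Vega and Lueker [4] with a covering version of a construction of Wilson [13].

## 2. Mapping Schema and Preliminary Results

An instance has $m\ge2$ inputs of total size $s$, each of size at most $q/2$. We write $w(X)$ for the total size of a set $X$. A *reducer* is a nonempty set $R$ of inputs with $w(R)\le q$. It *covers* the pairs that it contains. A *mapping schema* is a list of reducers covering all pairs.

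**Parameters for analysis.** We charge a reducer $R$ either $1$ or $w(R)/q$. The total charge is, respectively, the *number of reducers* or the *communication cost* in units of $q$. Unless stated otherwise, "cost" and OPT refer to either choice. In error bounds, $\log\mathrm{OPT}$ means $\log_2(2+\mathrm{OPT})$.

The following facts are essentially from [1].

**Lemma 1 (Basic bounds).** *We have $\mathrm{OPT}\ge s^2/q^2$. For any sets $X,Y$ of inputs, possibly overlapping, all pairs between $X$ and $Y$ can be covered in polynomial time by at most $(4w(X)/q+1)(4w(Y)/q+1)$ reducers.*

*Proof.* Every schema satisfies $s^2\le\sum_R w(R)^2\le q\sum_R w(R)$, which gives the first claim. For the second, pack $X$ and $Y$ separately by First-Fit into bins of size $q/2$. In each packing, all bins but at most one hold more than $q/4$. Use one reducer for each pair consisting of an $X$-bin and a $Y$-bin. ∎

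We use three standard facts about deciding whether an $n$-vertex graph has a $t$-clique. The problem is NP-hard, it is W[1]-hard with parameter $t$, and under ETH it has no $2^{o(n)}$-time algorithm [7].

## 3. Reducers of Different Capacities

Fix a graph $G=([n],E)$ and an integer $t$. We may assume that $3\le t\le n$ and $e:=|E|-\binom t2\ge0$. Put $A=16n^3$.

**Lemma 2 (Labels).** *In polynomial time we can find distinct integers $a_1,\dots,a_n\in[1,A]$ such that, for $x,y\in\Lambda:=\{\pm a_1,\dots,\pm a_n\}$, a nonzero sum $x+y$ determines the multiset $\{x,y\}$.*

The proof is in Appendix A. We call $\pm a_i$ the *labels* of vertex $i$. An integer is *good* if it is $0$ or has the form $\pm a_i\pm a_j$ with $ij\in E$. Otherwise it is *bad*. There are exactly $4|E|$ nonzero good integers, and they are symmetric about zero. Each vertex has two opposite labels so that the labels of a clique sum to zero, whichever clique it is.

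**The small inputs.** Let $V\ge10nA$ be an integer and $N\ge 2n$ a prime. For each label $x$, create $N$ *small inputs* of size $V+x$. There are $\nu=2nN$ of them, with sizes in $[0.9V,1.1V]$. Let $c_z$ be the number of pairs of small inputs whose labels sum to $z$.

**The rooms.** A *room of kind $(j,z)$* is a container of capacity $jV+z$. Let $L=\lfloor N^2/n^2\rfloor$, and define

$$d_z=\begin{cases}(t+2e)L&\text{if } z=0,\\ L&\text{if $z$ is good and nonzero},\\ 0&\text{if $z$ is bad.}\end{cases}$$

We create:

- $L$ rooms of kind $(2t,0)$;
- $eL$ rooms of kind $(4,0)$;
- $c_z-d_z$ rooms of kind $(2,z)$, for each $z\in\Lambda+\Lambda$.

These numbers are nonnegative, since $d_z\le n^2L\le N^2\le c_z$ for good $z$. There are at most $3n^2$ kinds. A room of kind $(j,z)$ holds at most $j$ small inputs, because $(j+1)(V-A)>jV+2A$. Since $\binom{2t}2=t+4\binom t2$, we have

$$\sum_z d_z=\Big(\binom{2t}2+6e\Big)L,\qquad \sum_z z\,d_z=0. \tag{1}$$

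In particular, the numbers $\binom j2$ over all rooms sum to $\binom\nu2$, so there are at most $\nu^2/2$ rooms.

**Lemma 3 (A clique fills the rooms).** *If $G$ has a $t$-clique, the rooms can be filled so that each room of kind $(j,z)$ holds exactly $j$ small inputs and each pair of small inputs is covered exactly once.*

*Proof.* Index the inputs of each label by $\mathbb F_N$, and fix an injection $\iota:\Lambda\to\mathbb F_N$. For $(\alpha,\beta)\in\mathbb F_N^2$, form the *line* that contains input number $\alpha+\beta\iota(x)$ of each label $x$. Two lines share at most one input.

Since $(1+e)L\le N^2$, each room of kind $(2t,0)$ or $(4,0)$ can be given its own line. A room of kind $(2t,0)$ takes from its line the $2t$ inputs whose labels belong to the clique. For each of the $e$ edges $ij$ outside the clique, $L$ rooms of kind $(4,0)$ take from their lines the inputs labelled $\pm a_i,\pm a_j$. The labels in each of these rooms sum to zero, so the inputs fit.

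No pair has been covered twice, and exactly $d_z$ pairs with label sum $z$ have been covered. Put the other $c_z-d_z$ pairs into the rooms of kind $(2,z)$. ∎

**Lemma 4 (Without a clique, many pairs remain).** *If $G$ has no $t$-clique, every assignment of small inputs to the rooms leaves at least $\nu^2/(2^{10}n^9)$ pairs uncovered.*

*Proof.* Let $P=4n^2A=64n^5$. Give a pair with label sum $z$ the *price*

$$\pi(z)=P+z-\mathbf 1[z\text{ is bad}].$$

The function $\pi$ is nondecreasing on the integers, and every pair has a price in $(0,P+2A]$.

Give a room of kind $(2,z)$ the *budget* $\pi(z)$. Give a room of kind $(j,0)$ with $j\ge4$ the budget $\binom j2P$. By (1), the latter budgets add up to $P\sum_z d_z=\sum_z d_z\pi(z)$. Hence the total budget equals the total price $\sum_z c_z\pi(z)$ of all pairs.

We compare the price covered by each room with its budget.

1. A room of kind $(2,z)$ covers at most one pair, whose label sum is at most $z$. It stays within its budget.
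2. A room of kind $(j,0)$, $j\ge4$, with fewer than $j$ inputs covers price at most $(\binom j2-1)(P+2A)$. This is at most $\binom j2P-1$, since $\binom j2\le2n^2$.
3. If such a room has $j$ inputs, their labels sum to some $z'\le0$. It covers price $\binom j2P+(j-1)z'-b$, where $b$ counts its pairs with a bad sum.

In case 3 with $j=2t$, we have $b\ge1$. Indeed, suppose that $b=0$. By Lemma 2, $2x$ is bad for every label $x$, so the $2t$ labels are distinct. They therefore belong to at least $t$ vertices. By Lemma 2 again, these vertices are pairwise adjacent, a contradiction.

Thus no room exceeds its budget, and each of the $L$ rooms of kind $(2t,0)$ falls short by at least 1. The uncovered pairs have total price at least $L$. Their number is at least

$$\frac{L}{2P}\ge \frac{N^2}{256n^7}=\frac{\nu^2}{2^{10}n^9}. \qquad ∎$$

## 4. Intractability of Finding a Near-Optimal Mapping Schema

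### 4.1 Inputs of Size at Most $q/2$

**Theorem 1 (Lower bounds on the additive error).** *Consider the A2A mapping schema problem with integer sizes at most $q/2$, written in unary, and with either cost. Fix $0<\varepsilon<1$.*

*(a) Unless P = NP, no polynomial-time algorithm always finds a schema of cost $\mathrm{OPT}+O(\mathrm{OPT}^{1-\varepsilon})$.*

*(b) Under ETH, no polynomial-time algorithm always finds a schema of cost $\mathrm{OPT}+O(\mathrm{OPT}/\log^{37}\mathrm{OPT})$.*

*(c) Unless FPT = W[1], the guarantee in (a) remains impossible if the running time may be multiplied by any computable function of $\lceil q/\min_i w_i\rceil$.*

**The construction.** We realize the rooms as the spare space beside pairs of large inputs. Set

$$\lambda=2^{24}n^{12},\qquad V=10nA,\qquad q=14tV.$$

Let $N\ge\lambda^3$ be a prime, to be chosen later. Take the small inputs and rooms of Section 3, and put

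$$M=\lambda\nu,\qquad \Delta=\nu^2/\lambda=\nu^3/M.$$

A *large input of slack $r$* has size $q/2-r$. We add three sorts of large inputs.

- There are $M$ *anchors*, each of slack $0.4V$.
- For each kind $(j,z)$ that has $\rho$ rooms, there are $\lfloor\rho/M\rfloor$ *hosts* of that kind, each of slack $jV+z-0.4V$. Let $F$ be the number of hosts, and let $J$ be the sum of $j$ over all hosts.
- There are $U=\nu-J$ *ushers*, each of slack $0.7V$.

Since $FM\le\nu^2/2$, we have

$$F\nu\le\Delta/2,\qquad J\le 2nF<\nu,\qquad F+U\le\nu. \tag{2}$$

Every slack lies in $(0,2tV]$. Hence large inputs have sizes in $(q/3,q/2)$, and no reducer holds three of them. The spare space beside two large inputs is as follows.

| Large inputs | Spare space | Small inputs that fit |
|---|---|---|
| two anchors | $0.8V$ | none |
| anchor and usher | $1.1V$ | any one, never two |
| two ushers | $1.4V$ | any one, never two |
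| anchor and host of kind $(j,z)$ | $jV+z$ | as in a room of that kind |

Every input has size at least $q/(16t)$, so a reducer covers at most $128n^2$ pairs.

Let $W=M+F+U$. Let $s_{\rm large}$ and $s_{\rm small}$ be the total sizes of the large and the small inputs. Define the *baseline*

$$B=\binom W2\quad\text{or}\quad B=\frac{(W-1)s_{\rm large}+Ms_{\rm small}}q,$$

for the number of reducers or the communication cost, respectively.

**Lemma 5.** *If $G$ has a $t$-clique, then $\mathrm{OPT}\le B+3\Delta$.*

*Proof.* Open one reducer for each pair of large inputs, and fill the rooms as in Lemma 3. We proceed in three steps.

*Step 1: placing the rooms.* For each kind with $\rho$ rooms, select $M\lfloor\rho/M\rfloor$ of them. Place their contents into the anchor–host reducers of that kind by a uniformly random bijection, independently for different kinds.

Each anchor now sits with $J$ copies of small inputs. Let $J-x_a$ be the number of distinct inputs among the copies at anchor $a$, and put $X=\sum_a x_a$. Two given selected rooms go to the same anchor with probability at most $1/M$. Each small input lies in fewer than $\nu$ rooms, since its pairs are covered exactly once. Therefore

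$$\mathbb E X\le\nu\binom\nu2\Big/M\le\Delta/2.$$

*Step 2: using the ushers.* Anchor $a$ has yet to meet exactly $U+x_a$ small inputs. Choose a uniformly random injection from the ushers to these inputs, independently for each anchor. Put each chosen input into the corresponding anchor–usher reducer. Exactly $X$ anchor–small pairs remain uncovered.

Let $Y$ count the uncovered usher–small pairs. Fix the outcome of Step 1, an usher, and a small input. At least $M-\nu$ anchors did not meet this input in Step 1. Each of them assigns it to this usher with probability at least $1/\nu$. So the pair stays uncovered with probability at most $(1-1/\nu)^{M-\nu}\le\exp(1-\lambda)\le1/\lambda$. Hence $\mathbb EY\le\Delta$.

Fix an outcome of both steps with $2X+Y\le2\Delta$.

*Step 3: covering the rest.* Give a new reducer to the contents of each unselected room. There are at most $3n^2M\le\Delta/2$ such rooms, because $\nu\ge\lambda^3$. Also give a new reducer to each uncovered large–small pair. By (2), there are at most $X+Y+\Delta/2$ such pairs.

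All pairs are now covered, and we have added at most $\Delta+X+Y\le3\Delta$ reducers. In the first $\binom W2$ reducers, the large inputs contribute size $(W-1)s_{\rm large}$, and the small inputs contribute at most $Ms_{\rm small}+Xq$. So the communication cost exceeds its baseline by at most $\Delta+2X+Y\le3\Delta$. ∎

**Lemma 6.** *Always $\mathrm{OPT}\ge B$. If $G$ has no $t$-clique, then $\mathrm{OPT}\ge B+7\Delta$.*

*Proof.* Take any schema. For each pair of large inputs, choose one reducer covering it and call that reducer *principal*. These $\binom W2$ reducers are distinct. Let $y$ be the number of other reducers.

We claim that the cost is at least $B+y/(16n)$. This is clear for the number of reducers. For the communication cost, we count three disjoint sets of copies.

1. The copies of large inputs in principal reducers have total size $(W-1)s_{\rm large}$.
2. The copies of small inputs in reducers containing an anchor have total size at least $Ms_{\rm small}$. This is because a small input must meet all $M$ anchors and cannot meet two at once.
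3. Each non-principal reducer contains a copy not counted above: a large input if it has one, and any of its inputs otherwise. This copy has size at least $q/(16n)$.

This proves the claim, and hence $\mathrm{OPT}\ge B$.

Now suppose that $G$ has no $t$-clique. The spare spaces of the principal anchor–host reducers form a sublist of the rooms. By Lemma 4, they miss at least $\nu^2/(2^{10}n^9)$ pairs of small inputs. The number of other reducers that hold two or more small inputs is therefore at least

$$\frac{\nu^2}{2^{10}n^9\cdot128n^2}=128n\Delta.$$

A principal reducer among these contains two hosts, or a host and an usher. By (2), there are at most $\Delta/2$ such principal reducers. Hence $y\ge127n\Delta$, and the claim gives cost at least $B+7\Delta$. ∎

*Proof of Theorem 1.* Put $\tau=B+3\Delta$. Since $\lambda\nu\le W\le(\lambda+1)\nu$, we have

$$B\ge W(W-1)/3\ge N^2,\qquad \tau\le W^2/2+M\nu+3\Delta\le\lambda^2\nu^2=\lambda^3\Delta.$$

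Lemmas 5 and 6 now give

$$\mathrm{OPT}\ge N^2,\qquad\begin{cases}\mathrm{OPT}\le\tau&\text{if $G$ has a $t$-clique},\\ \mathrm{OPT}\ge(1+4\lambda^{-3})\,\tau&\text{otherwise.}\end{cases}\tag{3}$$

So a schema with relative error at most $\lambda^{-3}$ decides Clique. The instance, in unary, and the number $\tau$ can be computed in time polynomial in $N$. The gap $\lambda^{-3}=\Theta(n^{-36})$ does not depend on $N$. We are free to make $N$ large, and Bertrand's postulate supplies a prime within a factor 2 of any target.

(a) The assumed algorithm has relative error $O(N^{-2\varepsilon})$. This is at most $\lambda^{-3}$ for a suitable $N=n^{O(1/\varepsilon)}$, which puts Clique in P.

(b) The relative error is $O(\log^{-37}N)$. This is at most $\lambda^{-3}$ for a suitable $N=2^{O(n^{36/37})}$, which decides Clique in time $2^{o(n)}$.

(c) Choose $N$ as in (a). Since $q/\min_i w_i\le16t$, we obtain a fixed-parameter algorithm for Clique. ∎

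### 4.2 Inputs of Size at Most $q/k$

Afrati et al. give further algorithms for the case in which any $k$ inputs fit into a reducer. For the number of reducers, this restriction does not remove the obstacle.

**Theorem 2 (Lower bounds for small inputs).** *For every fixed $k\ge2$, all parts of Theorem 1 hold for the number of reducers on instances whose sizes are at most $q/k$.*

The proof, in Appendix A, replaces the pairs of large inputs by the lines of an affine space.

## 5. An Approximation Algorithm for the A2A Mapping Schema Problem

The notation of Sections 3 and 4 is not used in this section. We scale the sizes so that $q=1$.

The algorithm solves a small linear program on classes of inputs. The next lemma, adapted from Wilson [13] and proved in Appendix A, turns the solution into reducers. A *transversal* of a set of classes contains one element from each of them.

**Lemma 7 (From classes to elements).** *Let $p>D$ be a prime, and let $N=p^{D+1}N'$ for a positive integer $N'\equiv1\pmod{D!}$. Suppose that we have $D$ disjoint classes of $N$ elements each, and a list of sets of classes. In polynomial time we can choose at most $N^2/p$ transversals of each member of the list with the following property. Whenever two classes lie together in at least $p$ members, all pairs of elements between these classes are covered.*

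We assume that $s$ exceeds a sufficiently large constant; otherwise Lemma 1 gives a schema of constant cost. Put

$$h=\lfloor(\log_2s)^{1/6}\rfloor,\qquad\delta=1/h,\qquad K=h^2,\qquad T=h^3,\qquad D=KT.$$

Take a prime $p\in(D,2D]$. Since $s\ge2^{h^6}$,

$$(T+1)Kp^{D+1}D!=2^{O(h^5\log h)}\le\delta s. \tag{4}$$

**Algorithm 1.** The algorithm has four steps.

1. *Bundling.* Call inputs smaller than $\delta^2$ *dust*. Greedily collect the dust into *bundles* with sizes in $(\delta-\delta^2,\delta]$. Set aside the remaining dust, whose total size is at most $\delta$. The bundles and the non-dust inputs are the *items*. Their sizes lie in $[\delta^2,1/2]$, so their number $m'$ satisfies $s\le m'\le s/\delta^2$.

2. *Grouping.* Take the largest $N$ of the form in Lemma 7 with $(T+1)KN\le m'$. It exists by (4). Sort the items by nonincreasing size, and cut off consecutive groups $I_0,\dots,I_T$ of $KN$ items each. By (4), at most $\delta s$ items remain. Set them aside together with $I_0$. Split each of $I_1,\dots,I_T$ into $K$ classes of $N$ items. The *nominal size* of a class is the largest item size in its group.

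3. *Linear program.* Use a variable $y_S\ge0$ for each set $S$ of classes whose total nominal size is at most 1. The cost of $S$ is 1 or its total nominal size, according to the objective. Require total weight at least 1 on each pair of classes from different groups. Find an optimal basic solution, list each $S$ exactly $\lceil py_S\rceil$ times, and use the transversals of Lemma 7 as reducers.

4. *Remaining pairs.* Use Lemma 1 to cover the pairs that involve a set-aside input, and the pairs inside each group.

A *fractional schema* for the items puts nonnegative weights on sets of items of total size at most 1, so that each pair of items receives weight at least 1. Its cost is the weighted sum of the costs of these sets.

**Lemma 8.** *The items have a fractional schema of cost $\mathrm{OPT}+O(\delta s^2)$.*

*Proof.* Take an optimal schema. For either cost, $\sum_R w(R)\le\mathrm{OPT}=O(s^2)$. Let there be $b$ bundles, of total size $\sigma$. The case $b=0$ is immediate. Otherwise $(1-\delta)b\delta\le\sigma\le b\delta$.

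Let $\sigma_R$ be the total size of bundled dust in reducer $R$. Replace the dust in $R$ by a uniformly random set of $k_R=\lfloor\sigma_R/\delta\rfloor\le b$ bundles, and weight each outcome by its probability. No load increases, and pairs of non-dust inputs stay covered. We repair the other two sorts of pairs.

*A non-dust input and a bundle.* Suppose that input $i$ lies in $r_i$ reducers. Since $\sum_{R\ni i}\sigma_R\ge\sigma$, it meets each bundle with weight $\sum_{R\ni i}k_R/b\ge1-\delta-r_i/b$. The shortfall is at most $f_i=\min(1,\delta+r_i/b)$, and

$$\sigma\sum_i w_if_i\le\delta s^2+\delta\sum_i w_ir_i=O(\delta s^2).$$

Choose $\theta$ uniformly in $[0,1]$, and apply Lemma 1 to $\{i:f_i\ge\theta\}$ and the bundles. Averaging over $\theta$ repairs every such shortfall. The cost is at most $(4\sum_iw_if_i+1)(4\sigma+1)=O(\delta s^2)$, where we use $\delta s\ge1$.

*Two bundles.* We have $\sum_R\sigma_R^2\ge\sigma^2$, and $\lfloor x\rfloor(\lfloor x\rfloor-1)\ge x^2-3x$ for $x\ge0$. So two bundles meet with weight at least

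$$\sum_R\frac{k_R(k_R-1)}{b^2}\ge\frac{\sigma^2-3\delta\,\mathrm{OPT}}{(b\delta)^2}\ge1-2\delta-\frac{3\delta\,\mathrm{OPT}}{\sigma^2}.$$

Add the schema of Lemma 1 for the bundles, with weight $f=\min(1,\,2\delta+3\delta\,\mathrm{OPT}/\sigma^2)$. It costs at most $f(4\sigma+1)^2=O(\delta s^2)$. ∎

**Theorem 3 (The cost obtained using Algorithm 1).** *For sizes at most $q/2$ and either cost, Algorithm 1 finds, in polynomial time, a schema of cost $\mathrm{OPT}+O(\mathrm{OPT}/\log^{1/6}\mathrm{OPT})$.*

*Proof.* We first bound the value LP of the linear program. Let $(x_R)$ be the fractional schema of Lemma 8. For a set $R$ and $1\le g\le T$, put $u_g(R)=|R\cap I_{g-1}|$. This is at most $K$, since items have size at least $\delta^2$.

Choose $u_g(R)$ classes of $I_g$ uniformly at random, independently for each $g$. No item of $I_g$ is larger than an item of $I_{g-1}$, so the chosen classes have total nominal size at most $w(R)$. Spread the weight $x_R/N^2$ over the outcomes according to their probabilities. Two classes from different groups $I_g,I_{g'}$ receive weight

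$$\sum_R\frac{x_R\,u_g(R)\,u_{g'}(R)}{K^2N^2}\ge\frac{|I_{g-1}|\,|I_{g'-1}|}{K^2N^2}=1.$$

Hence $N^2\cdot\mathrm{LP}\le\mathrm{OPT}+O(\delta s^2)$.

By Lemma 7, Step 3 covers all pairs between different groups among $I_1,\dots,I_T$. Its reducers respect the capacity, because no item exceeds the nominal size of its class. A basic solution has at most $D^2$ nonzero variables, and $DN\le m'\le s/\delta^2$. So Step 3 costs at most

$$\frac{N^2}p\,(p\cdot\mathrm{LP}+D^2)\le N^2\cdot\mathrm{LP}+\frac{s^2}{\delta^4p}\le\mathrm{OPT}+O(\delta s^2).$$

Each group has total size at most $m'/(2T)\le\delta s/2$, and the set-aside inputs have total size $O(\delta s)$. Thus Step 4 covers all other pairs at cost

$$O(\delta s^2)+\sum_{g=1}^T(4w(I_g)+1)^2=O(\delta s^2).$$

By Lemma 1, $\mathrm{OPT}=\Theta(s^2)$, so the total error $O(\delta s^2)$ is as stated. The linear program has at most $2^D\le s\le m$ variables, so the running time is polynomial. ∎

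*Approximation factor.* For sizes at most $q/2$, the ratio $1+O(\log^{-c}\mathrm{OPT})$ is achievable in polynomial time for $c=1/6$. Under ETH, it is not achievable for $c=37$.

## 6. Conclusion

For inputs of size at most $q/2$, the constant factors of [1] can be replaced by a factor that tends to 1 as the optimum grows. Under ETH, however, it cannot tend to 1 faster than an inverse polylogarithm of the optimum. Assuming only P ≠ NP, no power of OPT can be saved in the additive error. This separates the A2A mapping schema problem from bin packing.

**Open problems.** We have not optimized the exponents $1/6$ and $37$, and the true exponent is unknown. We also leave open whether Theorem 2 holds for the communication cost when $k\ge3$.

## Appendix A. Proofs of Lemma 2, Theorem 2, and Lemma 7

**Proof of Lemma 2.** We add the labels in opposite pairs and maintain the following invariant: any four labels with sum zero, repetitions allowed, split into two opposite pairs.

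Choose the next integer $a\in[1,A]$ so that, for each $c\in\{1,2,3\}$, the number $ca$ is not a sum of $4-c$ old labels. This excludes at most $(2n)^3+(2n)^2+2n<A$ values. In particular, it excludes every old label $x$, since $x=x+x-x$.

Consider a zero-sum quadruple that uses a new label. If it contains both $a$ and $-a$, it splits. Otherwise, after negating it if necessary, it consists of $c\ge1$ copies of $a$ and $4-c$ old labels. This is impossible for $c=4$ and was excluded for $c\le3$. So the invariant holds.

Finally, suppose that $x+y=x'+y'\ne0$. The invariant applied to $x,y,-x',-y'$ gives $\{x,y\}=\{x',y'\}$. ∎

**Proof of Theorem 2.** By increasing $k$, we may assume that it is prime. By adding isolated vertices, we may assume that $n$ is large in terms of $k$. Implicit constants in this proof depend only on $k$.

Take $\lambda,N,\nu,\Delta$ as in Section 4.1. Use the construction of Section 3 with $V=10knA$, and set $q=3k(k+1)tV$. Let $d$ be least such that

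$$M:=\frac{k^d-1}{k-1}\ge\lambda\nu.$$

Then $M=O(\lambda\nu)$. A large input of slack $r$ now has size $q/k-r$. We create $W=k^d$ large inputs.

- For each kind $(j,z)$ with $\rho$ rooms, there are $\lfloor\rho/M\rfloor$ hosts of slack $jV+z-3(k-1)V/(2k)$. The total number $F$ of hosts satisfies $F\le\nu$ and $F\nu\le\Delta/2$.
- The other $W-F$ large inputs are anchors of slack $3V/(2k)$.

All slacks lie in $(0,2tV]$. So all sizes are at most $q/k$, and no reducer holds $k+1$ large inputs. Beside $k$ anchors the spare space is $1.5V$, which holds any one small input and never two. Beside a host and $k-1$ anchors, the spare space is a room of the host's kind. Put $B=\binom W2/\binom k2$. Then $\mathrm{OPT}\ge B\ge N^2$ and $B=O(\lambda^3\Delta)$.

*Suppose that $G$ has a $t$-clique.* Identify the large inputs with $\mathbb F_k^d$ so that the hosts lie in a subspace $H$ with $|H|\le kF+1$. Open one reducer for each of the $B$ affine lines.

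Each host lies on at least $M-|H|$ lines whose other points are all outside $H$. Place the filled rooms of Lemma 3 on these lines according to kind. At most $3n^2M+F|H|=O(\Delta)$ rooms are left over, and each gets a new reducer.

There are $M\ge\nu$ parallel classes of lines. Give each small input its own class, and put the input on every line of that class that avoids $H$. It then misses at most $k|H|$ large inputs. Cover the at most $k|H|\nu=O(\Delta)$ missed pairs by new reducers. Thus $\mathrm{OPT}\le B+O(\Delta)$.

*Suppose that $G$ has no $t$-clique.* Take a schema with $Z$ reducers, and credit each pair of large inputs to one reducer that covers it. Call a reducer *principal* if it is credited with $\binom k2$ pairs. If $y$ reducers are not principal, then $\binom W2\le\binom k2Z-y$, so $y\le\binom k2(Z-B)$.

Principal reducers share no pair of large inputs. Hence each host lies in at most $M$ of them, and at most $F^2\le\Delta$ of them contain two or more hosts. Those with no host cover no pair of small inputs. Those with exactly one host provide a sublist of the rooms.

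A reducer covers $O(n^2)$ pairs. By Lemma 4, therefore,

$$y+\Delta=\Omega(\nu^2/n^{11})=\Omega(n\Delta).$$

So $\mathrm{OPT}\ge B+\Omega(n\Delta)$.

For large $n$, the two cases give (3) with a threshold $\tau=B+O(\Delta)$. Moreover, $q/\min_iw_i=O(t)$. The rest of the proof of Theorem 1 applies unchanged. ∎

**Proof of Lemma 7.** Number the classes $1,\dots,D$, and identify each with the group

$$\Gamma=\mathbb F_p^{\{0,\dots,D\}}\times\mathbb Z_{N'}.$$

Let $A_i:\Gamma\to\Gamma$ multiply coordinate $i$ by $0$ and every other coordinate, including the one in $\mathbb Z_{N'}$, by $i$. For $i<j$, the map $A_j-A_i$ multiplies coordinate $i$ by $j$, coordinate $j$ by $-i$, and all others by $j-i$. These multipliers are units, so the map is invertible. Let $\ell:\Gamma\to\mathbb F_p$ be the sum of the $\mathbb F_p$-coordinates, and put

$$\phi_{ij}=\ell\circ(A_j-A_i)^{-1}.$$

For fixed $j$, the homomorphism $u\mapsto(\phi_{ij}(u))_{i<j}$ is onto $\mathbb F_p^{j-1}$. To see this, fix $1\le i'<j$. Let $u$ have entry $1$ in coordinate $i'$, entry $-1$ in coordinate $0$, and zeros elsewhere. Then $\phi_{ij}(u)=0$ for $i\ne i'$, while $\phi_{i'j}(u)=j^{-1}-(j-i')^{-1}\ne0$.

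For $i<j$, define the *color* of the pair formed by $u$ in class $i$ and $v$ in class $j$ to be $\phi_{ij}(v-u)$. Whenever classes $i$ and $j$ lie together in at least $p$ members of the list, assign their $p$ colors to $p$ different such members.

For each member $S$, choose elements $\gamma_j\in\Gamma$, $j\in S$, in increasing order of $j$. By the surjectivity above, we can ensure that $\phi_{ij}(\gamma_j-\gamma_i)$ equals the color assigned to $S$ for $i,j$, whenever there is one. Take the transversals

$$(\gamma_i+\alpha+A_i\beta)_{i\in S},\qquad\alpha\in\Gamma,\ \beta\in\ker\ell.$$

There are at most $N^2/p$ of them.

Now let classes $i<j$ lie together in at least $p$ members, and take $u$ in class $i$ and $v$ in class $j$. Let $S$ be the member that was assigned their color. Then $\beta=(A_j-A_i)^{-1}(v-u-\gamma_j+\gamma_i)$ lies in $\ker\ell$. With $\alpha=u-\gamma_i-A_i\beta$, the corresponding transversal of $S$ contains both $u$ and $v$. ∎
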